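# Why Is It Hard to Say Who Won? Short Proofs for Max Discovery with the Crowd

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guo, Parameswaran and Garcia-Molina showed that two tasks in crowdsourced max discovery are NP-Hard: naming the object most likely to be the maximum, and choosing the best additional vote. We give short proofs of both results in their model, where the prior on rankings is uniform and each vote is independently correct with probability $p$. The first proof rests on the fact that the most likely of $n$ objects has probability at least $1/n$. The second result follows from the first by taking two copies of the input. Neither proof uses Kemeny winners, and the only outside result they need is the NP-Hardness of feedback arc set. The hardness is under polynomial-time Turing reductions and holds for every fixed $p\in(1/2,1)$, even with at most one recorded vote per pair.

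## 1. INTRODUCTION

Suppose that a database must pick the best photograph in a collection, and that its only evidence comes from workers who have compared photographs two at a time. Workers make mistakes, so the votes may be contradictory as well as incomplete. Guo, Parameswaran and Garcia-Molina [4] isolated two questions that such a system faces:

- *Judgment Problem*: which object is most likely to be the maximum, given the votes so far?
- *Next Votes Problem*: which further votes give the best chance of naming the maximum correctly?

Their main result is that both problems are NP-Hard [4, Theorems 2 and 4]. Both of their arguments pass through *Kemeny winners*, the objects that head a ranking contradicted by the fewest votes. One shows that, when workers are almost perfect, an optimal answer consists of Kemeny winners. One then invokes a separate theorem that finding a Kemeny winner is hard. The other proofs we know for the Judgment Problem [2, 8] take the same route.

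This intermediate problem can be skipped. If we build a ranking by always choosing the object most likely to come next, the ranking has probability at least $1/n!$. When each violated constraint costs a factor of more than $n!$, such a ranking must be optimal, because a better one would have probability greater than 1.

Our contributions are the following, for every fixed worker accuracy $p\in(1/2,1)$:

- We prove that the Judgment Problem is NP-Hard directly from feedback arc set (Theorem 1).
- We reduce the Judgment Problem to the Next Votes Problem with one additional vote (Theorem 3). The reduction is exact, so it needs no estimates and no special choice of $p$.
- We show that both results persist when no pair has been compared twice (Corollary 1 and Theorem 3).
- For rational $p$, we recover the two accompanying #P-Hardness results of [4] from a single instance, without interpolation (Theorems 2 and 4).

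The main result needs only Theorem 1, Lemma 1 and Theorem 3. Section 4 says which ingredients come from earlier work.

## 2. JUDGMENT PROBLEM

### 2.1 Problem Setup

**Objects and Rankings:** We use the model of [4]. There are $n$ objects, and their true ranking is drawn uniformly from the $n!$ possibilities. The first object in this ranking is the *maximum*.

**Voting:** A vote compares two distinct objects. Given the true ranking, each vote independently picks the higher object with probability $p$. Throughout, $p\in(1/2,1)$ is a fixed constant and $q=(1-p)/p$, so $0<q<1$. Hardness for a fixed rational $p$ implies hardness when $p$ is part of the input, as it is in [4].

**Representation:** The evidence is a matrix $W$, where $w_{ij}$ counts the votes that picked $j$ over $i$. We draw such a vote as an arc $i\to j$. A ranking *violates* this arc if it places $i$ above $j$. Let $d(\pi)$ be the number of votes violated by ranking $\pi$.

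**Reductions:** Both problems ask for an optimal solution, so hardness is meant under polynomial-time Turing reductions. The oracle may break ties arbitrarily. Our starting point is Karp's theorem on *feedback arc set* [7]: given a directed graph, it is NP-Hard to compute the least number of arcs violated by a ranking of its vertices.

### 2.2 Maximum Likelihood

A violated vote contributes a factor $1-p$ to the likelihood of a ranking, and every other vote contributes $p$. Since the prior is uniform,

$$P(\pi\mid W)\ \propto\ q^{d(\pi)}. \tag{1}$$

In particular, every ranking has positive probability. Write $\mu(v)=P(v\text{ is first}\mid W)$.

> PROBLEM 1 (JUDGMENT). *Given $W$, find an object $v$ that maximizes $\mu(v)$.*

We call such an object a *most likely maximum*. Fix a positive integer $c$ with $q^c\le 1/2$. For $n$ objects we put $r=cn^2$, so that

$$q^{r}\le 2^{-n^2}<1/n!. \tag{2}$$

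### 2.3 Computational Complexity

**Hardness of the Judgment Problem:** We use a Judgment oracle to build a whole ranking, and then ask how probable that ranking is.

THEOREM 1. *For every fixed $p\in(1/2,1)$, the Judgment Problem is NP-Hard.*

PROOF. Given a directed graph $G$ on $n$ vertices, form $W$ by turning each arc into $r$ votes. Ask the oracle for a most likely maximum, delete that object together with its votes, and repeat. Let $\sigma=(v_1,\dots,v_n)$ list the objects in order of deletion.

Condition on $W$ and on the true ranking beginning with $v_1,\dots,v_k$, where $0\le k<n$. This settles which of the votes involving these $k$ objects are violated, so those votes contribute a constant factor to (1). The order of the other $n-k$ objects is therefore distributed exactly as in the next instance given to the oracle. Hence $v_{k+1}$ comes next with probability at least $1/(n-k)$. Multiplying over $k$ gives

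$$P(\sigma\mid W)\ \ge\ 1/n!. \tag{3}$$

By (1) and (2), a ranking that violated fewer arcs of $G$ than $\sigma$ would have probability at least $q^{-r}/n!>1$. So $\sigma$ solves feedback arc set for $G$. □

**Hardness without Repeated Votes:** The derivation of (3) applies to every vote matrix. We can therefore replace repeated votes by repeated objects, using the standard blow-up construction (see, e.g., [1]).

COROLLARY 1. *Theorem 1 holds even if each pair of objects has at most one vote.*

PROOF. We may assume that $G$ has no two opposite arcs, since every ranking violates exactly one arc of such a pair. Let $f$ be the optimum for $G$. Replace each vertex by $t=4c^2n^3$ clones, giving $N=nt$ objects. For each arc $i\to j$, create one vote from each clone of $i$ to each clone of $j$.

The minimum of $d$ is $t^2f$. To attain it, rank the clones in blocks following an optimal ranking of $G$. Conversely, take any ranking $\pi$ and keep one clone of each vertex, chosen uniformly and independently. At least $f$ violated votes survive, and each vote survives with probability $1/t^2$, so $d(\pi)\ge t^2f$.

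Build $\sigma$ as before and write $d(\sigma)=t^2f+\Delta$. By (1) and (3), an optimal ranking has probability at least $2^{\Delta/c}/N!$. Using $\log_2N<2\sqrt N$, we get

$$0\le\Delta\le c\log_2 (N!)<2cN^{3/2}=t^2.$$

Thus $f=\lfloor d(\sigma)/t^2\rfloor$. □

**#P-Hardness of Probability Computations:** A *linear extension* of a directed acyclic graph is a ranking that violates none of its arcs. Counting linear extensions is #P-Hard [3]. We use the graph from the proof of [4, Theorem 5], and read off the count by rounding.

THEOREM 2. *For every fixed rational $p\in(1/2,1)$, computing $P(v\text{ is first},\,W)$ is #P-Hard.*

PROOF. Let $G$ be acyclic, with $e\ge1$ linear extensions. Add two vertices $x,y$, with an arc from every vertex of $G$ to each of them. Let $n$ be the new number of vertices, and turn each arc into $r$ votes, for a total of $T$ votes. The votes on each pair are unanimous, so $P(W\mid\pi)=p^Tq^{d(\pi)}$. Put

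$$S(v)=n!\,p^{-T}\,P(v\text{ is first},\,W)=\sum_{\pi\text{ begins with }v}q^{d(\pi)}.$$

The rankings with $d(\pi)=0$ consist of $x$ and $y$, in either order, followed by a linear extension of $G$. By (2), all other rankings together contribute less than 1. Hence

$$e\le S(x)=S(y)<e+1,\qquad S(v)<1\ \text{ for } v\ne x,y, \tag{4}$$

and $e=\lfloor S(x)\rfloor$. □

## 3. NEXT VOTES PROBLEM

### 3.1 Maximum Likelihood

The system may now request $b$ more votes. After seeing the answers it names a most likely maximum, and it wants to maximize the probability of being right. As in [4], we prove hardness already for $b=1$.

Suppose that the new vote compares $x$ and $y$. Let $A_x$ and $A_y$ be the events that the worker picks $x$ and $y$, respectively. The probability of being right is

$$F(x,y)=\max_v P(v\text{ is first},\,A_x\mid W)+\max_v P(v\text{ is first},\,A_y\mid W).$$

> PROBLEM 2 (NEXT VOTES, $b=1$). *Given $W$, find distinct objects $x,y$ that maximize $F(x,y)$.*

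The objective in [4, Equation 15] is $P(W)F(x,y)$, which has the same maximizers.

### 3.2 Computational Complexity

**Hardness of the Next Votes Problem:** When there is a tie for most likely maximum, the best votes are exactly those between two tied leaders.

LEMMA 1. *Let $m=\max_v\mu(v)$. Then $F(x,y)\le 2pm$, with equality if and only if $\mu(x)=\mu(y)=m$.*

PROOF. We have $P(v\text{ is first},\,A_x\mid W)=\mu(v)\,P(A_x\mid v\text{ is first},\,W)$. The last factor equals $p$ if $v=x$. It is less than $p$ if $v\ne x$, because some ranking that begins with $v$ places $y$ above $x$, and that ranking has positive probability. So the first term of $F(x,y)$ is at most $pm$, with equality exactly when $\mu(x)=m$. The second term is symmetric. □

To create a tie, we copy the input.

THEOREM 3. *For every fixed $p\in(1/2,1)$, the Next Votes Problem is NP-Hard, even if $b=1$ and $W$ has at most one vote per pair.*

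PROOF. Given a Judgment instance $W$, take two disjoint copies of it, with no votes between them. By (1), the two copies are ranked independently, each with distribution $P(\cdot\mid W)$, and are interleaved uniformly at random. Each copy of an object $v$ is therefore first with probability $\mu(v)/2$.

The largest of these probabilities occurs at least twice. By Lemma 1, both objects in any optimal vote are copies of most likely maxima of $W$. One oracle call thus solves the Judgment Problem, which is NP-Hard by Theorem 1. Copying preserves the restriction to at most one vote per pair, so Corollary 1 gives the last claim. □

**#P-Hardness of Probability Computations:** The same lemma evaluates the objective on the instance of Theorem 2.

THEOREM 4. *For every fixed rational $p\in(1/2,1)$, computing $P(W)F(x,y)$ is #P-Hard.*

PROOF. In that instance, $x$ and $y$ are both most likely maxima, by (4). Lemma 1 gives $P(W)F(x,y)=2p\,P(x\text{ is first},\,W)$, from which we obtain $S(x)$ and hence $e$. □

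## 4. RELATED WORK

The model, the two problems and the four hardness statements are taken from Guo et al. [4]. Our Theorems 1–4 imply their Theorems 2–5. The idea of choosing the alternative most likely to be best goes back to Young [9], who also observed its connection with Kemeny's rule when voters are very accurate.

For the Judgment Problem, the closest proofs are those of Guo et al. and of Procaccia, Reddi and Shah [8]. Both have two stages. The first shows that a most likely maximum is a Kemeny winner when $p$ is close enough to 1. The second shows that finding a Kemeny winner is hard: Guo et al. appeal to an argument of Hudry [5], while Procaccia et al. derive it from the hardness of finding a whole optimal ranking.

Deleting a winner and repeating is the standard self-reduction for that second stage, and the threshold $1/n!$ appears in [4]. We claim neither as new. Our contribution is to analyze the deletion procedure through (3), which replaces both stages and makes no claim about Kemeny winners along the way. Because (3) does not require the posterior to concentrate on optimal rankings, it also yields Corollary 1. Multiplying conditional probabilities along a self-reduction is itself a familiar device in counting and sampling [6].

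Azari Soufiani, Parkes and Xia [2] prove that decision versions of the Judgment Problem in the Mallows model are hard for parallel access to NP, by a many-one reduction from the Kemeny winner problem. That is a stronger classification than the one in [4], and we do not reprove it. They also repeat votes to handle a fixed noise level, as we do in (2).

For the Next Votes Problem, the only earlier argument we know is the proof sketch in [4]. It adds an isolated object, takes $p$ close to 1, and counts Kemeny rankings in three cases, according to how many of the queried objects are Kemeny winners. Lemma 1 and the two-copy reduction replace that analysis. The two #P-Hardness proofs in [4] also start from linear extensions, but interpolate over many values of $p$.

## 5. CONCLUSION

The hardness of max discovery comes down to two elementary facts. Repeatedly choosing the most likely maximum produces a ranking of probability at least $1/n!$, and when the lead is tied, an optimal single vote compares two of the leaders. Under a uniform prior and independent errors, both facts hold at every accuracy $p\in(1/2,1)$. Neither near-perfect workers nor repeated comparisons are needed to make the two problems NP-Hard.
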